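\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{Inverse Path Integral Control from Demonstrations of Hidden Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a shared skill cost from optimal demonstrations on a known noisy plant. Each demonstration serves its own time varying task, which is never revealed and need never be repeated. Under a controllability condition on the plant and a moment condition on the tasks, we prove that the skill is identified exactly up to the closed linear space in which the task costs lie. We then find the optimal sample complexity for $k$-th order integrator dynamics on a torus. If the kinematics is analytic with full row rank somewhere, the skill is sufficiently smooth and normalised to remove the above ambiguity, and the hidden reference trajectories have $\beta$ bounded derivatives, then the minimax regret on new tasks after $m$ demonstrations is of order $m^{-(4\beta+2)/(4\beta+4k+1)}$. The rate is attained by one convex least squares fit to moments of the motor variability, without estimating any of the tasks.
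\end{abstract}

\section{Introduction}
In path integral control \cite{Kappen,Todorov} the optimally controlled process is a reweighting of the passive one, so that adding costs amounts to multiplying weights. Rawlik, Toussaint and Vijayakumar \cite{RTV} use this to re-use experience across tasks. They split the cost into an invariant \emph{skill} and a changing \emph{task}, absorb the skill into the dynamics, and suggest that a skill which is hard to write down could be supplied implicitly through expert demonstrations. There is an obstacle to this programme. An expert displays a skill only while carrying out some task. A person recorded at a whiteboard draws something different every time, and we are not told what they meant to draw. Here we ask whether the skill can be learned from such data, and how many demonstrations this takes.

At first sight it cannot be learned. Each demonstration contributes one observed curve and one unknown curve, the reference which the expert was tracking. In the noise free problem, wherever the kinematics is invertible, the Euler--Lagrange equation can be solved for the reference, so any smooth movement is stationary for any skill. We show that noise changes this. The reference is fixed before the noise is drawn, whereas the skill cost responds to each fluctuation of the state. Theorem~\ref{thm:id} states that, on a known and suitably controllable plant, no population of tasks with an exponential moment can imitate a skill unless that skill is itself a task cost. Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching upper and lower bounds on the number of demonstrations, for integrator dynamics, smooth skills and analytic kinematics of full rank. The exponent depends only on the order of actuation and the smoothness of the hidden references.

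Inverse optimal control for this problem class is usually posed for one cost shared by all demonstrations \cite{Ziebart,Dvijotham,Nakano}, and identifiability is studied with the expert policies given \cite{Cao}. The additive model closest to ours is that of Amin, Jiang and Singh \cite{Amin}, in which the learner knows the task rewards. Recent work on several tasks uses data labelled by task \cite{Tran}, or a whole observed transport plan for each task \cite{Bao}. Hidden intentions have been fitted by finite mixtures \cite{Babes} and by smoothly varying reward weights \cite{Ashwood}, and policies in the null space of unknown tasks have been learned using redundancy \cite{Towell}. In contrast, we fit no model of the tasks, see each at most once, and also recover the skill in the directions in which the tasks act. We know of no earlier identification theorem or convergence rate in this setting. Statistically it is a problem with incidental parameters \cite{Neyman}, each of which is a function.

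Several of our tools have precedents. That motor variability reflects the cost is a central idea of \cite{TJ}. The local moments we use are related to the characteristics of reciprocal diffusions and their integration by parts formula \cite{Krener,Roelly}, which eliminate unknown terminal costs but not unknown running costs. The moment matching prior in our lower bound follows work on variance estimation with an unknown mean \cite{Wang}, and the doubling of smoothness in our bias bound is familiar from quadratic functionals \cite{Gine}.

\section{Path Integral Control with Hidden Tasks}
We recall what is needed from \cite{Kappen,RTV}. Consider the plant
\begin{equation}\label{eq:plant}
\dd x=f(x,t)\,\dd t+B(x,t)(u\,\dd t+\dd\xi),
\end{equation}
where $\xi$ is a standard Wiener process. Running costs depend on a \emph{configuration} $q=q(x)$, a continuous function of the state with values in a compact connected manifold $M$. A policy $\pi$ has cost
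\[
J^\pi=\E\Big[S+\frac\lambda2\int_0^T|u_t|^2\dd t\Big],\qquad
S=G(x_T)+\int_0^T\big(C(q_t,t)+c(q_t,t)\big)\dd t,
\]
where $C$ is the skill cost, $c$ the task cost and $G$ the terminal cost. Let $P^0$ be the law of the passive path, with $u=0$, from a given start. For bounded $S$, the variational formula underlying path integral control \cite{Kappen,Boue} gives the optimal path law $P^*$ and a bound on the regret of any adapted policy:
\begin{equation}\label{eq:gibbs}
\frac{\dd P^*}{\dd P^0}=\frac{e^{-S/\lambda}}{\E^0e^{-S/\lambda}},\qquad
J^\pi-J^*\ge\lambda\,\KL(P^\pi\|P^*).
\end{equation}
Equality holds if $\pi$ is optimal for some other bounded state cost, since its control cost is then exactly $\lambda\KL(P^\pi\|P^0)$.

A \emph{demonstration} is one state trajectory drawn from $P^*$. The controls are not recorded. All demonstrations share $C$, but each has its own start, its own $c$ and its own $G$. The learner knows the plant and $\lambda$, and observes neither $c$ nor $G$. The guiding example is the reaching cost of \cite{RTV} with a moving target,
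\begin{equation}\label{eq:track}
c(q,t)=\omega\,|\varphi(q)-y^{\mathrm{ref}}(t)|^2,
\end{equation}
where $\varphi$ is the forward kinematics and the reference $y^{\mathrm{ref}}$ is hidden.

\section{Separation of Skill and Task}
We first determine what the law of the demonstrations says about the skill, and then construct an estimator. Proofs of the theorems are in the appendix.

\subsection{Analytical Identification}
We make the following assumption on the plant.
\begin{itemize}
\item[(A)] The passive transition kernels have strictly positive densities with respect to a fixed $\sigma$-finite measure. From any start $x$, the passive configuration path has positive probability of lying in any uniform neighbourhood of any continuous curve in $M$ which begins at $q(x)$.
\end{itemize}
This holds for smooth non-degenerate diffusions on $M$. It also holds for the integrator chains of Section~\ref{sec:finite} and, by Girsanov's theorem, for such chains with any bounded force added to the control.

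Let $\mathcal T$ be a linear space of continuous functions on $M$ which contains the constants and is closed in the uniform norm. It may have infinite dimension. For example, it may consist of all continuous functions of the end-effector position. A task cost is an element $c\in L^1([0,T];\mathcal T)$, with norm $\norm c=\int_0^T\sup_q|c(q,t)|\dd t$. A \emph{population} is any joint law of a start, a task cost and a bounded terminal cost (measurable jointly in the expert and the state) such that
\begin{equation}\label{eq:moment}
\E\,e^{2\norm c/\lambda}<\infty .
\end{equation}
A skill and a population together determine the law of a demonstration.

\begin{theorem}\label{thm:id}
Assume {\rm(A)} and let $C_1,C_2$ be continuous on $M\times[0,T]$. There exist two populations under which $C_1$ and $C_2$ give the same law of a demonstration if and only if
\[
C_1(\cdot,t)-C_2(\cdot,t)\in\mathcal T\quad\text{for every }t\in[0,T].
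\]
\end{theorem}

Hence the only ambiguity is that a task cost common to all experts can be renamed as part of the skill. The proof evaluates the likelihood on rapidly oscillating paths. On such paths a mixture over tasks sees only the local averages of functions in $\mathcal T$, while the skill sees more.

It matters that task costs are spread out in time. Fix a start and a point $y$, and suppose instead that an expert pays $\omega|\varphi(q_{t_i})-y|^2$ at finitely many via-point times $t_i$. Draw these times from a unit rate Poisson process, reweighted by the normalising constant in \eqref{eq:gibbs}. The exponential formula for Poisson processes shows that the density of a demonstration is proportional to
\[
\exp\int_0^T\Big(-C(q_t,t)/\lambda+e^{-\omega|\varphi(q_t)-y|^2/\lambda}\Big)\dd t .
\]
This is exactly the law for the skill $C-\lambda e^{-\omega|\varphi-y|^2/\lambda}$ with no task at all.

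\subsection{Finite Sample Estimates}\label{sec:finite}
For quantitative results we take $M=\Tor^d=\Real^d/\mathbb Z^d$, the state $x=(q,q^{(1)},\dots,q^{(k-1)})$ of $q$ and its derivatives, and the dynamics
\begin{equation}\label{eq:chain}
\dd q^{(k-1)}=u\,\dd t+\dd\xi .
\end{equation}
Thus $k=1$ is velocity control, and $k=2$ is acceleration control, as obtained from torque control by inverse dynamics. Task costs have the form
\begin{equation}\label{eq:task}
c(q,t)=c_0(q)+\theta(t)\cdot\varphi(q).
\end{equation}
Here $c_0$ is smooth, $\varphi:\Tor^d\to\Real^{d_\varphi}$ is real analytic, $d_\varphi\ge1$, and $1,\varphi_1,\dots,\varphi_{d_\varphi}$ are linearly independent. Both $c_0$ and $\varphi$ are known. Up to a function of time, \eqref{eq:track} is of this form with $c_0=\omega|\varphi|^2$ and $\theta=-2\omega y^{\mathrm{ref}}$.

The \emph{order} of $\varphi$ is the least $r\ge2$ for which
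\begin{equation}\label{eq:gamma}
\Gamma(q)=\sum_{1\le|\alpha|\le r-1}\partial^\alpha\varphi(q)\,\partial^\alpha\varphi(q)^\top
\end{equation}
is invertible at some $q$. It is finite by analyticity and linear independence. The main case is $r=2$, which means that the Jacobian has full row rank at some configuration.

Fix $R>0$ and integers $\beta\ge0$ and $s\ge1$. Write $\norm\cdot_s$ for the largest essential supremum of the derivatives of order at most $s$. A demonstration is \emph{admissible} if
\[
\norm\theta_\beta\le R,\qquad \sup|G|\le R,\qquad |q_0^{(i)}|\le R\quad(1\le i<k).
\]
For $\beta=0$ the reference is any bounded measurable curve. We observe the configuration paths of $m$ independent admissible demonstrations, whose starts and tasks form an arbitrary fixed sequence. The skill does not depend on time and lies in
\[
\mathcal C=\Big\{C:\ \norm C_s\le R,\ \textstyle\int C\,\dd q=0,\ \int C\varphi\,\dd q=0\Big\}.
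\]
The two integral conditions remove the ambiguity of Theorem~\ref{thm:id}. For a skill which violates them, our results concern its projection, and the remainder acts as a constant shift of every $\theta$. Throughout, $K$ denotes constants which depend only on $d,k,\beta,s,R,T,\lambda,c_0,\varphi$ and the fixed auxiliary functions chosen below.

The estimator is built from local fluctuations. Choose non-negative functions $\psi\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(T/3,2T/3)$ with $\int(\psi^{(k)})^2=1$ and $\int\chi=1$, and put $\bar\psi_n=\int\psi^n$. Lift the observed path to $\Real^d$. For a window length $0<\tau\le T/6$ and $1\le|\alpha|\le r$, define
\begin{equation}\label{eq:Z}
Z_{t,\tau}=(-1)^k\tau^{\frac12-k}\int_0^1\psi^{(2k)}(v)\,q_{t+\tau v}\,\dd v,\qquad
Y_\alpha(t,\tau)=-\frac{\lambda\,H_\alpha(Z_{t,\tau})}{\bar\psi_{|\alpha|}\,\tau^{1+(k-\frac12)|\alpha|}},
\end{equation}
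where $H_\alpha$ is the probabilists' Hermite polynomial. Under the passive law $Z$ is standard normal. For $r=2$ only the entries of $Z$ and $ZZ^\top-I$ are used.

Under an expert's law, the moments of $Z$ are perturbed by the derivatives of that expert's total cost. To describe the effect after pooling, let $\rho_{i,t}$ be the density of $q_t$ in demonstration $i$, and set
\[
\rho=\frac1m\sum_i\int\chi(t)\rho_{i,t}\,\dd t,\qquad
a=\frac1{m\rho}\sum_i\int\chi(t)\theta_i(t)\rho_{i,t}\,\dd t .
\]
We will show that the values $Y_\alpha(t,\tau)$, placed at $q_t$ and averaged, estimate the function
\begin{equation}\label{eq:fields}
\mu_\alpha=\rho\,\big(\partial^\alpha(C+c_0)+a\cdot\partial^\alpha\varphi\big).
\end{equation}
All $m$ hidden curves enter \eqref{eq:fields} through $\rho$ and the single field $a$, the mean task of those experts who pass through $q$. Differentiating $\mu_\alpha/\rho$ produces a derivative of $a$, whereas the moment of the next order does not contain one. Comparing the two separates $a$ from $C$.

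Short windows reduce the bias and increase the variance, and we balance these separately at each spatial frequency. Put
\[
N=2\beta+1,\qquad \kappa=1+(2k-1)r,\qquad L=\ell+d+1,\qquad\gamma=L+d,
\]
where $\ell$ is the integer which Lemma~\ref{lem:div} assigns to $\det\Gamma$. For $j\in\mathbb Z^d$ let $e_j(q)=e^{2\pi\mathrm i\,j\cdot q}$, $\pair j=1+|j|$ and
\[
\tau_j=m^{-1/(2N+\kappa)}\pair j^\gamma .
\]
Let $w_1,\dots,w_N$ solve the Vandermonde system $\sum_lw_l=1$ and $\sum_lw_ll^{-n}=0$ for $0<n<N$. For each demonstration compute
\[
S_{\alpha,j}(\tau)=\int\chi(t)Y_\alpha(t,\tau)e_{-j}(q_t)\,\dd t .
\]
If $\tau_j\le T/6$, define the $j$-th Fourier coefficients of $\hat\mu_\alpha$ and $\hat\rho$ as the sample means of
\[
\sum_{l=1}^Nw_lS_{\alpha,j}(\tau_j/l)\qquad\text{and}\qquad\int\chi(t)e_{-j}(q_t)\,\dd t
\]
respectively. Set all other coefficients to zero. Finally, fit \eqref{eq:fields} in the Sobolev space $H^L(\Tor^d)$, which is a reproducing kernel Hilbert space:
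\begin{equation}\label{eq:ls}
(\hat C,\hat a)\in\operatorname*{argmin}_{C'\in\mathcal C,\ \norm{a'}_s\le K_1}\ \sum_{1\le|\alpha|\le r}
\big\|\hat\rho\,\big(\partial^\alpha(C'+c_0)+a'\cdot\partial^\alpha\varphi\big)-\hat\mu_\alpha\big\|_{H^L}^2 .
\end{equation}
The constant $K_1$ is the a priori bound on $\norm a_s$ in \eqref{eq:apriori}. This is a convex problem, and no forward control problem has to be solved to evaluate it.

\begin{theorem}\label{thm:upper}
In the setting of this section, let $s\ge(N+1)\gamma+r+6\beta+4$. For every $C\in\mathcal C$ and every sequence of $m$ admissible demonstrations,
\[
\E\norm{\hat C-C}_\infty^2\le K\,m^{-\frac{4\beta+2}{4\beta+3+(2k-1)r}} .
\]
For $r=2$ the exponent is $(4\beta+2)/(4\beta+4k+1)$.
\end{theorem}

\section{Efficiency of the Estimator}
The skill is learned in order to be re-used. We now bound the cost of doing so, and show that for $r=2$ no method has a better rate.

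\subsection{Transfer to Novel Tasks}
Given a new and known task, let $\hat\pi$ be the optimal policy for that task with $\hat C$ in place of $C$. Computing $\hat\pi$ is the forward problem treated in \cite{RTV}.

\begin{corollary}\label{cor:transfer}
Under the assumptions of Theorem~\ref{thm:upper}, for every horizon $T'$,
\[
\E\Big[\sup\,(J^{\hat\pi}-J^*)\Big]\le K\,T'^2\,m^{-\frac{4\beta+2}{4\beta+3+(2k-1)r}} .
\]
The supremum is over all starts, all bounded measurable task and terminal costs, and all known plants \eqref{eq:plant} with configuration in $\Tor^d$.
\end{corollary}
\begin{proof}
Put $F=\lambda^{-1}\int_0^{T'}(C-\hat C)(q_t)\dd t$, so that $\dd P^{\hat\pi}/\dd P^*\propto e^F$. The equality case of \eqref{eq:gibbs} and Hoeffding's lemma give
\[
J^{\hat\pi}-J^*=\lambda\log\E^{\hat\pi}e^{-(F-\E^{\hat\pi}F)}\le\frac{T'^2}{2\lambda}\norm{\hat C-C}_\infty^2 .
\]
Now apply Theorem~\ref{thm:upper}.
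\end{proof}

The new task need not resemble the demonstrated ones. It may, for instance, contain obstacles with arbitrarily large penalties.

\subsection{The Cost of Hidden Tasks}
Although tasks cannot imitate a skill exactly, they can do so approximately. Averaging the weight $\exp(-\int\theta\cdot\varphi\,\dd t/\lambda)$ over a white noise $\theta$ would produce a skill which is quadratic in $\varphi$. An admissible reference can imitate white noise of intensity $\tau^{2\beta+1}$ down to the time scale $\tau$. Only fluctuations on shorter scales reveal the imitation, and they carry information of order $\tau^{4k-1}$ per demonstration. This leads to the following bound.

\begin{theorem}\label{thm:lower}
In the setting of Section~\ref{sec:finite}, with any $s\ge1$ and any order $r$, there is $c_*>0$ such that for all large $m$ and every estimator $\tilde C$,
\[
\sup\,\E\norm{\tilde C-C}_\infty^2\ge c_*\,m^{-\frac{4\beta+2}{4\beta+4k+1}} .
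\]
The supremum is over $C\in\mathcal C$ and sequences of admissible demonstrations. The same bound holds for the expected regret of any policy computed from the demonstrations, on the single task \eqref{eq:task} with $\theta=0$, $G=0$ and a fixed admissible start. Both bounds hold even if all demonstrations are known to have that start and no terminal cost.
\end{theorem}

Thus for $r=2$ and $s$ as in Theorem~\ref{thm:upper}, the minimax squared error and the minimax regret are both of order $m^{-(4\beta+2)/(4\beta+4k+1)}$. The skills used in the lower bound lie in a fixed linear space of dimension at most two. The slow rate is therefore caused by the hidden tasks, and it persists for a parametric model containing these skills.

\section{Arm Tracking Example}
Consider a serial arm with revolute joints, the dynamics \eqref{eq:chain} and the cost \eqref{eq:track} with known $\omega$. The end-effector position $\varphi$ is a trigonometric polynomial. If there is one posture from which the end-effector can move in every direction, then $r=2$. Singular postures need not be excluded. For sufficiently smooth skills the minimax regret is $m^{-e}$ up to constants, with $e$ as follows.
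\begin{center}
\begin{tabular}{lccc}
\hline
 & bounded reference & bounded velocity & bounded acceleration\\
 & $\beta=0$ & $\beta=1$ & $\beta=2$\\
\hline
velocity control, $k=1$ & $2/5$ & $2/3$ & $10/13$\\
acceleration control, $k=2$ & $2/9$ & $6/13$ & $10/17$\\
\hline
\end{tabular}
\end{center}
Fixed reaching targets, as in \cite{RTV}, are admissible for every $\beta$. For infinitely smooth skills any exponent below one is then attainable.

The skill used in \cite{RTV} is a multiple of $|\mathbf J\varphi(q)-\mathbf j|^2$, which holds the end-effector near a plane. Its quadratic part, and hence the orientation of the plane and the stiffness, is recovered from the demonstrations. The offset $\mathbf j$ contributes a term affine in $\varphi$. It cannot be distinguished from a common shift of the references, and has to be supplied separately.

If $\omega$ is also hidden and varies in time, we can replace $\varphi$ by $(\varphi,|\varphi|^2)$ and take $c_0=0$. These features have order $r=3$, and Theorem~\ref{thm:upper} still gives a polynomial rate.

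\section{Conclusion}
We have shown that the invariant part of a path integral control problem can be learned from demonstrations whose tasks are all different and all hidden. Under (A) and \eqref{eq:moment}, the skill is determined up to the space of task costs. For integrator dynamics, smooth skills and analytic kinematics of full rank, a least squares fit to two local moments attains the optimal rate, and the resulting skill serves all later tasks at once.

The results assume a known plant, exactly optimal experts and continuously observed paths without measurement error. The exponent is independent of the dimension, but the constants and the required smoothness are not, and the constants may be exponential in $T/\lambda$. For features of order $r>2$ our upper and lower bounds do not match, and the optimal exponent remains open.

\appendix
\section{Proofs and Derivations}
Dividing all costs by $\lambda$, we assume $\lambda=1$. The auxiliary lemmas are collected in Section~\ref{sec:aux}.

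\subsection{Identification of the Skill}
Let $\mathcal Y$ be the space of relaxed curves, that is, measurable families $\nu=(\nu_t)_{t\le T}$ of probability measures on $M$. Give it the topology generated by the maps
\[
\nu\mapsto\pair{g,\nu}=\int_0^T\!\!\int g(q,t)\,\nu_t(\dd q)\,\dd t,\qquad g\in L^1([0,T];C(M)).
\]
An ordinary curve $q$ is identified with $(\delta_{q_t})$. The space $\mathcal Y$ is metrisable and the measurable curves are dense in it \cite[Ch.~IV]{Warga}. Since $M$ is path connected, every measurable curve is a limit in measure of continuous curves with a prescribed initial point. These are therefore dense too.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
If $C_1-C_2$ takes values in $\mathcal T$, combine $C_1$ with the task $0$ and $C_2$ with the task $C_1-C_2$.

Conversely, suppose the laws agree. The start has the same law in both populations, because it is observed. Fix a start $x$ for which the conditional laws of a demonstration agree and the conditional moments \eqref{eq:moment} are finite. Write $\E_1,\E_2$ for the conditional expectations over the populations, and $\mathcal Z$ for the normalising constant in \eqref{eq:gibbs}. The density of a demonstration with respect to $P^0$ is
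\[
e^{-\pair{C_i,q}}M_i(q,x_T),\qquad\text{where}\quad
M_i(\nu,y)=\E_i\big[e^{-\pair{c,\nu}-G(y)}/\mathcal Z\big].
\]
Since $\mathcal Z\ge e^{-\norm{C_i}-\norm c}\,\E^0e^{-G(x_T)}$, Fubini's theorem gives
\[
\E^0\,\E_i\big[e^{\norm c-G(x_T)}/\mathcal Z\big]\le e^{\norm{C_i}}\,\E_ie^{2\norm c}<\infty .
\]
By dominated convergence, for almost every end state $y$ both functions $M_i(\cdot,y)$ are finite, positive and continuous on $\mathcal Y$. Fix such a $y$ for which, in addition,
\begin{equation}\label{eq:identity}
\pair{C_1-C_2,\nu}=\log M_1(\nu,y)-\log M_2(\nu,y)
\end{equation}
holds for almost every curve $\nu=q$ under the passive bridge from $x$ to $y$.

Every non-empty open subset of $\mathcal Y$ contains a continuous curve starting at $q(x)$. For some $T_1<T$ it also contains every curve sufficiently close to this one on $[0,T_1]$. On $[0,T_1]$ the bridge is equivalent to $P^0$, by positivity of the transition densities. By (A) the open set therefore has positive probability under the bridge. So \eqref{eq:identity} holds on a dense subset of $\mathcal Y$, and by continuity on all of $\mathcal Y$.

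Suppose $(C_1-C_2)(\cdot,t_0)\notin\mathcal T$. By the Hahn--Banach and Riesz theorems some signed measure annihilates $\mathcal T$ but not this function. It has mass zero, so it is a multiple of the difference of two probability measures $\nu^+$ and $\nu^-$. We may assume that $\int(C_1-C_2)(\cdot,t)\,\dd(\nu^+-\nu^-)>0$ for all $t$ in a non-degenerate interval $I$ containing $t_0$. Compare the relaxed curve which always equals $\nu^+$ with the one which equals $\nu^-$ on $I$ and $\nu^+$ elsewhere. Every task cost has the same value on both, and hence so does the right side of \eqref{eq:identity}. The left side differs, which is a contradiction.
\end{proof}

\subsection{Convergence of the Estimate}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Steps 1 to 3 we consider one admissible demonstration, and put $U(q,t)=C(q)+c_0(q)+\theta(t)\cdot\varphi(q)$. We lift the state to $\Real^{dk}$, with $q_0$ in the unit cube. By \eqref{eq:gibbs},
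\begin{equation}\label{eq:dom}
K^{-1}\le\dd P^*/\dd P^0\le K .
\end{equation}

\emph{Step 1: regularity.} Let $p^0(t,x;t',y)$ be the passive transition density. Let $\Phi(t,x;t',y)$ be the expectation of $\exp(-\int_t^{t'}U)$ under the passive bridge. If $t'-t\ge T/8$, then $p^0$ is Gaussian in $y$, with mean linear in $x$ and covariance bounded above and below. The bridge is a linear function of $(x,y)$ with bounded coefficients, plus a centred Gaussian process which does not depend on $(x,y)$. Hence the derivatives of $\Phi$ in $(x,y)$ up to order $s$ are bounded by $K$. Define
\[
\Psi_t(x)=\int(p^0\Phi)(t,x;T,y)\,e^{-G(y)}\dd y,\qquad
\Xi_t(x)=\frac{(p^0\Phi)(0,x_0;t,x)}{\Psi_0(x_0)} .
\]
Then $x_t$ has density $\Xi_t\Psi_t$, and $\Psi_0(x_0)\ge1/K$. For almost every $t$ we have $-\partial_t\Psi=(\mathcal L-U)\Psi$ and $\partial_t\Xi=(\mathcal L^\dagger-U)\Xi$, where the passive generator $\mathcal L$ has order two and coefficients which are constant or linear in $x$. It follows that on $[T/8,7T/8]$,
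\begin{equation}\label{eq:reg}
|\partial_t^n\partial_x^{\alpha'}\Xi_t(x)|\le Ke^{-|x|^2/K},\qquad
|\partial_t^n\partial_x^{\alpha'}\Psi_t(x)|\le K(1+|x|)^n,
\end{equation}
whenever $n\le\beta+1$ and $|\alpha'|+2n\le s$. For $n=0$ this follows by differentiating the definitions. For larger $n$ it follows by induction from the two equations, as $U$ has $\beta$ bounded time derivatives.

For $t\ge T/3$ the passive density of $q_t$ on $\Tor^d$ is a wrapped Gaussian bounded below. Using \eqref{eq:dom} and \eqref{eq:reg}, and averaging over the demonstrations, we obtain
\begin{equation}\label{eq:apriori}
\rho\ge1/K,\qquad\norm\rho_s\le K,\qquad\norm a_s\le K_1 .
\end{equation}

\emph{Step 2: variance.} Let $W$ be a standard Wiener process on $[0,1]$ and $I$ its $(k-1)$-fold integral. For real $\sigma$ let $x_v^\sigma$ be the state with components
\[
\sum_{l=0}^{k-1-i}\frac{(\sigma^2v)^l}{l!}\,q^{(i+l)}+\sigma^{2(k-i)-1}I^{(i)}_v,\qquad0\le i<k,
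\]
and let $q_v^\sigma$ be the component $i=0$. Given $x_t=x$, the passive path $(x_{t+\tau v})_{v\le1}$ has the law of $x^\sigma$ with $\sigma=\sqrt\tau$. Integration by parts in \eqref{eq:Z} removes the polynomial part and gives $Z=\int_0^1\psi^{(k)}\dd W$. So under $P^0$ the vector $Z_{t,\tau}$ is standard normal and independent of the path up to time $t$. The integrands of $S_{\alpha,j}(\tau)$ at times at least $\tau$ apart are therefore orthogonal under $P^0$. By \eqref{eq:dom},
\begin{equation}\label{eq:var}
\E|S_{\alpha,j}(\tau)|^2\le K\tau\cdot\tau^{-2-(2k-1)|\alpha|}\le K\tau^{-\kappa}.
\end{equation}

\emph{Step 3: bias.} By the Markov property, with $\sigma=\sqrt\tau$,
\[
\E\big[H_\alpha(Z_{t,\tau})e_{-j}(q_t)\big]=\int e_{-j}(q)\,\Xi_t(x)\,
\E_W\Big[H_\alpha(Z)\,e^{-\tau\int_0^1U(q_v^\sigma,t+\tau v)\dd v}\,\Psi_{t+\tau}(x_1^\sigma)\Big]\dd x .
\]
The process $I-\psi Z$ is independent of $Z$. When it is held fixed, $x_1^\sigma$ does not depend on $Z$, because $\psi$ vanishes near $1$, and $q_v^\sigma$ depends on $Z$ through the term $\sigma^{2k-1}\psi(v)Z$. We apply the Gaussian identity $\E[H_\alpha(Z)g(Z)]=\E[\partial^\alpha g(Z)]$ and expand the exponential. The constant term drops out since $\alpha\ne0$, and we get
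\begin{equation}\label{eq:series}
\E S_{\alpha,j}(\tau)=\frac1{\bar\psi_{|\alpha|}}\sum_{n\ge1}\frac{(-\tau)^{n-1}}{n!}\int e_{-j}(q)\,F_n(\sqrt\tau,\tau,x)\,\dd x,
\end{equation}
where
\begin{multline*}
F_n(\sigma,\tau,x)=\sum_{\alpha_1+\dots+\alpha_n=\alpha}\frac{\alpha!}{\alpha_1!\cdots\alpha_n!}
\int\chi(t)\,\Xi_t(x)\\
\times\E_W\Big[\Psi_{t+\tau}(x_1^\sigma)\prod_{l=1}^n\int_0^1\psi(v)^{|\alpha_l|}\,\partial^{\alpha_l}U(q_v^\sigma,t+\tau v)\,\dd v\Big]\dd t .
\end{multline*}

We now treat $\sigma$ and $\tau$ as separate bounded variables. The function $F_n$ is even in $\sigma$, since $W$ and $-W$ have the same law. Put $s'=(N+1)\gamma$, and let $N_1=N$ and $N_n=N-1$ for $n\ge2$. We claim that
\begin{equation}\label{eq:Fn}
\int\big|\partial_q^{\alpha'}\partial_\sigma^{\,i}\partial_\tau^{\,l}F_n\big|\,\dd x\le K^n
\qquad\text{for }|\alpha'|\le s',\ i\le2N,\ l\le N_n .
\end{equation}
First carry out the derivatives in $q$ and $\sigma$. This gives a number of terms polynomial in $n$. In each, the factors carry at most $s'+2N$ further spatial derivatives, and there is a coefficient of polynomial growth in $|x|$ and $\sup|W|$.

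Now fix $x$, $W$ and the $n$ integration variables $v$. What remains is an integral over $t$ of a product of functions shifted by multiples of $\tau$. Since $s\ge s'+2N+r+2(\beta+1)$, the bounds \eqref{eq:reg} apply. The two factors coming from $\chi\Xi$ and $\Psi$ thus have $\beta+1$ bounded time derivatives, and the $n$ factors coming from $U$ have $\beta$. For any two factors these numbers add up to at least $N_n$, so Lemma~\ref{lem:shift} bounds the derivatives in $\tau$. The polynomial growth is integrable, by the Gaussian decay of $\Xi$ and the moments of $\sup|W|$. This proves \eqref{eq:Fn}.

Expand $F_n$ in $\sigma$ with remainder $O(\sigma^{2N})$. Only even powers occur. Then expand each coefficient in $\tau$ with remainder $O(\tau^{N_n})$. For $n\ge2$ the prefactor $\tau^{n-1}$ in \eqref{eq:series} supplies the missing power of $\tau$. The series converges because of the factor $1/n!$. Integrating by parts $s'$ times in $q$, we find a polynomial $\mathsf p_{\alpha,j}$ of degree less than $N$ such that
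\begin{equation}\label{eq:bias}
|\E S_{\alpha,j}(\tau)-\mathsf p_{\alpha,j}(\tau)|\le K\tau^N\pair j^{-s'} .
\end{equation}
Only $n=1$ contributes to its constant term, and
\[
F_1(0,0,x)=\bar\psi_{|\alpha|}\int\chi(t)\,\Xi_t(x)\Psi_t(x)\,\partial^\alpha U(q,t)\,\dd t .
\]
Hence the average of $\mathsf p_{\alpha,j}(0)$ over the demonstrations is the $j$-th Fourier coefficient of $\mu_\alpha$.

\emph{Step 4: error of the moment fields.} Put $\epsilon=m^{-N/(2N+\kappa)}$. The weights satisfy $\sum_lw_l\mathsf p(\tau/l)=\mathsf p(0)$ for every polynomial of degree less than $N$. If $\tau_j\le T/6$, then by \eqref{eq:var}, \eqref{eq:bias} and independence, the $j$-th coefficient of $\hat\mu_\alpha-\mu_\alpha$ has mean square at most
\begin{equation}\label{eq:coef}
K\big(\tau_j^{2N}\pair j^{-2s'}+m^{-1}\tau_j^{-\kappa}\big)
=K\epsilon^2\big(\pair j^{-2\gamma}+\pair j^{-\kappa\gamma}\big).
\end{equation}
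If $\tau_j>T/6$, the error is the coefficient of $\mu_\alpha$ itself. This is at most $K\pair j^{-s'}$ by \eqref{eq:apriori}, so \eqref{eq:coef} holds again. It also holds for $\hat\rho-\rho$, whose retained coefficients have mean zero and variance at most $1/m$. Since $\kappa\ge3$ and $\gamma=L+d$, we can sum with weights $\pair j^{2L}$. This gives
\[
\E\,\mathcal E^2\le K\epsilon^2,\qquad\text{where}\quad
\mathcal E=\norm{\hat\rho-\rho}_{H^L}+\sum_\alpha\norm{\hat\mu_\alpha-\mu_\alpha}_{H^L}.
\]

\emph{Step 5: inversion.} The feasible set of \eqref{eq:ls} is compact in $\norm\cdot_{s-1}$ and the objective is continuous in that norm, so a measurable minimiser exists. The functions multiplying $\hat\rho$ are uniformly bounded in $\norm\cdot_L$. The true pair $(C,a)$ is feasible and has residual at most $K\mathcal E$, and hence so does the minimiser. Replacing $\hat\rho$ by $\rho$ changes either residual by at most $K\mathcal E$. Put
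\[
\delta=\hat C-C,\qquad b=\hat a-a,\qquad g_\alpha=\partial^\alpha\delta+b\cdot\partial^\alpha\varphi .
\]
Subtract the two residuals, divide by $\rho$ using \eqref{eq:apriori}, and apply the Sobolev embedding. We obtain $\norm{g_\alpha}_{\ell+1}\le K\mathcal E$ for $1\le|\alpha|\le r$.

Let $1_i$ be the $i$-th unit multi-index. For $1\le|\alpha|\le r-1$,
\[
\partial_ig_\alpha-g_{\alpha+1_i}=\partial_ib\cdot\partial^\alpha\varphi .
\]
Multiplying by $\partial^\alpha\varphi$, summing over $\alpha$ and applying the adjugate of $\Gamma$ gives
\[
(\det\Gamma)\,\partial_ib=\operatorname{adj}(\Gamma)\sum_{1\le|\alpha|\le r-1}(\partial_ig_\alpha-g_{\alpha+1_i})\,\partial^\alpha\varphi .
\]
The right side is at most $K\mathcal E$ in $\norm\cdot_\ell$. Lemma~\ref{lem:div} yields $\norm{\partial_ib}_\infty\le K\mathcal E$, and so $\norm{b-b(0)}_\infty\le K\mathcal E$. Next,
\[
\partial_i\big(\delta+b(0)\cdot\varphi\big)=g_{1_i}-(b-b(0))\cdot\partial_i\varphi ,
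\]
so $\delta$ is uniformly within $K\mathcal E$ of the span of $1,\varphi_1,\dots,\varphi_{d_\varphi}$. Let $\Pi$ be the $L^2(\Tor^d)$ projection onto this span. It is bounded in the uniform norm, and $\Pi\delta=0$ by the definition of $\mathcal C$. Therefore $\norm\delta_\infty\le K\mathcal E$. As $2N+\kappa=4\beta+3+(2k-1)r$, the theorem follows.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All demonstrations have the given start and $G=0$. Let $\Pi$ be as above. There is a vector $z$ such that $h=z\cdot\varphi$ satisfies $(1-\Pi)h^2\ne0$. Otherwise, by polarisation, the range of $\Pi$ would be a finite dimensional algebra. Each $\varphi_i$ would then satisfy a polynomial equation and so be constant.

Let $\tau=T2^{-n}\le1$ be small, and put $\epsilon=c_1\tau^{2\beta+1}$, where $c_1\le1$ will be chosen below. Let $(\eta_j)$ be the orthonormal family of Lemma~\ref{lem:basis}, and let $\mathcal P$ be the orthogonal projection of $L^2[0,T]$ onto its span. Write $y_t=h(q_t)$. The constants $K$ below do not depend on $c_1$.

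\emph{Step 1: a population with no skill.} Let $\zeta_j$ be independent, each with the law given by the $(k+1)$-point Gauss--Hermite rule. These variables are bounded and have the first $2k+1$ moments of a standard normal variable. Hence $\log\E e^{w\zeta_j}=w^2/2+O(w^{2k+2})$ for bounded $w$. Put
\[
\theta_\zeta(t)=z\sqrt{2\epsilon}\,\sum_j\zeta_j\eta_j(t).
\]
Then $\norm{\theta_\zeta}_\beta\le K\sqrt{c_1}$, so these tasks are admissible when $c_1$ is small.

In the first model the skill is $C^{(0)}=0$. Each expert draws $\zeta$ independently from the above law, reweighted by the normalising constant of its task in \eqref{eq:gibbs}. The reweighting cancels that constant. So the law $Q_0$ of a demonstration has a density with respect to $P^0$ which is proportional to
\begin{equation}\label{eq:mix}
e^{-\int c_0(q_t)\dd t}\prod_j\E_\zeta\,e^{-\sqrt{2\epsilon}\,\zeta_j\int\eta_jy\,\dd t}
=\exp\Big(-\int c_0(q_t)\dd t+\epsilon\norm{\mathcal Py}_{L^2}^2+O(\epsilon\tau^{2k})\Big).
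\end{equation}
Indeed, there are $O(1/\tau)$ factors and $|\int\eta_jy\,\dd t|\le K\sqrt\tau$. The error is thus at most $K\tau^{-1}(\epsilon\tau)^{k+1}\le K\epsilon\tau^{2k}$ on every path.

\emph{Step 2: the skill which it imitates.} We show that, for a constant $c_2$ independent of $\tau$,
\begin{equation}\label{eq:proj}
\norm{(1-\mathcal P)y}_{L^2}^2=c_2\tau^{2k-1}\int_0^T|\nabla h(q_t)|^2\dd t+O(\tau^{2k-\frac12})\quad\text{in }L^2(P^0).
\end{equation}
Divide $[0,T]$ into cells of length $\tau$, and let $A_i$ be the integral of $|(1-\mathcal P)y|^2$ over cell $i$. On this cell $(1-\mathcal P)y$ depends only on the restriction of $y$ to an interval $[t_i,t_i']$ of length at most $K\tau$. It is at most $K$ times the supremum of $|y|$ there, and it vanishes if $y$ is a polynomial of degree less than $k$ there. For interior cells we choose these intervals to be translates of each other.

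Under $P^0$, It\^o's formula gives $\dd y^{(k-1)}=\nabla h(q_t)\cdot\dd\xi+b_t\dd t$, where all moments of $b_t$ are bounded. Also $\nabla h(q_t)-\nabla h(q_{t_i})=O(\sqrt\tau)$ in $L^4(P^0)$ on $[t_i,t_i']$. Let $I^i$ be the $(k-1)$-fold integral of $\xi-\xi_{t_i}$ from $t_i$. By the Burkholder--Davis--Gundy inequality, on this interval
\[
y_t=(\text{a polynomial of degree less than }k)+\nabla h(q_{t_i})\cdot I^i_t+O(\tau^k).
\]
The bound is for the $L^4(P^0)$ norm of the supremum, and in the same sense the middle term is $O(\tau^{k-1/2})$.

Let $A_i'$ be the value of $A_i$ computed from the middle term alone. In $L^2(P^0)$ we have $A_i'=O(\tau^{2k})$ and $A_i-A_i'=O(\tau^{2k+1/2})$. These differences sum to $O(\tau^{2k-1/2})$. The boundedly many cells near $0$ and $T$ contribute $O(\tau^{2k})$. For the other cells, scaling and translation invariance give
\[
\E^0[A_i'\mid x_t,\ t\le t_i]=c_2\tau^{2k}|\nabla h(q_{t_i})|^2 .
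\]
Split the cells into boundedly many classes, within each of which the intervals $[t_i,t_i']$ are disjoint. In each class the conditionally centred $A_i'$ are martingale differences, so their sum is $O(\tau^{2k}\tau^{-1/2})$. Finally, $\sum_i\tau|\nabla h(q_{t_i})|^2$ differs from $\int_0^T|\nabla h(q_t)|^2\dd t$ by $O(\sqrt\tau)$. This proves \eqref{eq:proj}.

Put $g=h^2-c_2\tau^{2k-1}|\nabla h|^2$. In the second model the skill is $C^{(1)}=-\epsilon(1-\Pi)g$. All experts have the constant task $\theta$ for which $\theta\cdot\varphi=-\epsilon\Pi g$ up to an additive constant. For small $\tau$ this task is admissible and $C^{(1)}\in\mathcal C$. The law $Q_1$ of a demonstration has density proportional to $\exp\int(\epsilon g-c_0)(q_t)\dd t$.

Since $\norm{\mathcal Py}_{L^2}^2=\int h(q_t)^2\dd t-\norm{(1-\mathcal P)y}_{L^2}^2$, equations \eqref{eq:mix} and \eqref{eq:proj} give $\dd Q_0/\dd Q_1\propto e^D$, where $|D|\le K$ and $\E^0D^2\le K\epsilon^2\tau^{4k-1}$. With \eqref{eq:dom} it follows that
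\[
\KL(Q_0\|Q_1)\le\chi^2(Q_0\|Q_1)\le K\epsilon^2\tau^{4k-1}=Kc_1^2\,\tau^{4\beta+4k+1}.
\]
Choose $\tau$ within a factor of two of $m^{-1/(4\beta+4k+1)}$, and fix $c_1$ small enough. Pinsker's inequality then gives $\TV(Q_0^{\otimes m},Q_1^{\otimes m})\le1/2$.

\emph{Step 3: separation.} As $(1-\Pi)h^2\ne0$, we have $\norm{C^{(1)}-C^{(0)}}_\infty\ge\epsilon/K$ for large $m$. So the squared errors of any estimate under the two models add up to at least $\epsilon^2/K$.

For the regret, let $P_0^*$ and $P_1^*$ be the optimal laws of the two skills on the task $\theta=0$. Put $F=\int_0^T((1-\Pi)h^2)(q_t)\dd t$. This variable is bounded. It is not almost surely constant, by (A) and because $(1-\Pi)h^2$ is not constant. Since $\dd P_1^*/\dd P_0^*\propto\exp(\epsilon F+O(\epsilon\tau))$,
\[
\TV(P_0^*,P_1^*)=\tfrac\epsilon2\,\E_0^*|F-\E_0^*F|+o(\epsilon).
\]
By \eqref{eq:gibbs} and Pinsker's inequality, the regrets of any policy under the two skills add up to at least
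\[
2\TV(P^\pi,P_0^*)^2+2\TV(P^\pi,P_1^*)^2\ge\TV(P_0^*,P_1^*)^2 .
\]

For either loss, then, the two losses add up to at least $c_3\epsilon^2$ on every data set, for some $c_3>0$ and all large $m$. Integrating against the minimum of $Q_0^{\otimes m}$ and $Q_1^{\otimes m}$, which has mass at least $1/2$, shows that one of the two risks is at least $c_3\epsilon^2/4$. The risk in the first model is an average over admissible task sequences, so it is at most their supremum. Since $\epsilon^2$ is of order $m^{-(4\beta+2)/(4\beta+4k+1)}$, the proof is complete.
\end{proof}

\subsection{Auxiliary Results}\label{sec:aux}
\begin{lemma}\label{lem:shift}
Let $g_0,\dots,g_n$ be functions of time, $n\ge1$, where $g_i$ has $r_i$ bounded derivatives and $g_0$ is supported in an interval of length $T$. Let $v_i\in[0,1]$, and suppose that $r_i+r_l\ge N'$ for all $i\ne l$. Then $F(\tau)=\int\prod_ig_i(t+\tau v_i)\dd t$ satisfies
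\[
\norm F_{N'}\le T\,(n+1)^{2N'}\prod_i\norm{g_i}_{r_i}.
\]
For $\tau$ in an interval, the norms on the right are needed only near the arguments which occur.
\end{lemma}
\begin{proof}
By mollification we may assume that the $g_i$ are smooth. A derivative of order at most $N'$ is a sum of at most $(n+1)^{N'}$ integrals of products of derivatives. If no factor $g_i$ carries more than $r_i$ derivatives, the term is bounded directly. Otherwise choose such a factor, and integrate by parts in $t$ until it carries exactly $r_i$. This gives at most $(n+1)^{N'}$ terms. In each, the other factors carry at most $N'-r_i$ derivatives in total, and $N'-r_i\le r_l$ for every $l\ne i$.
\end{proof}

\begin{lemma}[{\L}ojasiewicz, 1959]\label{lem:div}
If $D$ is real analytic on $\Tor^d$ and not identically zero, there are an integer $\ell$ and a constant $K_D$ such that $\norm g_\infty\le K_D\norm{Dg}_\ell$ for all $g\in C^\ell(\Tor^d)$.
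\end{lemma}
\begin{proof}
The division theorem states that the ideal generated by a real analytic function is closed in the Fr\'echet space $C^\infty$; see \cite{Loj} and \cite[Ch.~VI]{Malgrange}. Multiplication by $D$ is injective, because its zero set is nowhere dense. By the open mapping theorem its inverse is continuous on that ideal. This is the inequality for smooth $g$, and the general case follows by approximation.
\end{proof}

\begin{lemma}[Cohen, Daubechies and Vial, 1993]\label{lem:basis}
Given $k$ and $\beta$, for all sufficiently small $\tau=T2^{-n}$ there is an orthonormal family of $2^n$ functions $\eta_j\in L^2[0,T]$ with the following properties. Their span contains the polynomials of degree less than $k$. Each is supported in an interval of length at most $K\tau$, and each point lies in at most $K$ of these intervals. They satisfy $|\eta_j^{(i)}|\le K\tau^{-1/2-i}$ for $i\le\beta$. Apart from at most $K$ functions supported near the endpoints, $\eta_j(t)=\tau^{-1/2}\eta(t/\tau-j)$ for a fixed function $\eta$ and consecutive integers $j$.
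\end{lemma}
\begin{proof}
Take the boundary adapted scaling functions of \cite[Section~4]{CDV}, of sufficiently high order, rescaled to $[0,T]$.
\end{proof}

\end{document}
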